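\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{\bfseries Almost Sure Saddle Avoidance of Stochastic Gradient Methods without Invariant Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

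\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu and Yuan that stochastic gradient descent (SGD), the stochastic heavy-ball method (SHB), and the stochastic Nesterov accelerated gradient method (SNAG) converge to a strict saddle manifold with probability zero. The proof compares two independent continuations of one run through an explicit difference of two squared distances. It needs no center-stable manifold, no theory of limit sets, and no earlier convergence or nonconvergence theorem for stochastic algorithms. It also dispenses with the ABC condition on the noise and covers step sizes $\Theta(n^{-p})$ for all $0<p\le1$.
\end{abstract}

\section{Introduction}

Stochastic gradient methods, with or without momentum, are routinely applied to non-convex objectives, whose critical sets may contain whole manifolds of saddle points. \citet{LY23} proved that SGD, SHB, and SNAG almost surely do not converge to a strict saddle manifold when the noise is locally bounded and excites every direction; see also \citet{LY24}. Their proof, like its predecessors, measures how far one run is from the center-stable manifold of the saddles. Constructing that manifold, and handling a nonsmooth distance to it, takes considerable machinery.

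In this paper we measure how far the run is from a second run. If a run can be trapped near the saddles, then on some histories it is almost certain to be trapped, and two independent continuations of such a history are very likely both trapped. But noise separates the two, and negative curvature amplifies their separation. One compactness argument and one exponential supermartingale turn this into a proof. Beyond calculus and basic properties of conditional expectation, we use only the differentiability of flows and L\'evy's zero--one law.

\subsection{Related work}

For deterministic gradient descent, saddle avoidance from almost every initial point follows from center-stable manifold theorems \citep{Lee16,MB26}. For stochastic approximation, nonconvergence to unstable points goes back to \citet{Pem90} and \citet{BD96}. Unstable cycles and more general sets were treated by \citet{BH95} and \citet{Ben99}, and strict saddle manifolds for SGD by \citet{Mer20}. \citet{GPS18} and \citet{Bar21} proved avoidance of unstable points for momentum methods in other parametrizations.

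The closest work is \citet{LY23}, whose proof imports four results:
\begin{enumerate}
\item[(i)] the center-stable manifold and the nonsmooth Lyapunov function built on it \citep[Proposition~9.5]{Ben99};
\item[(ii)] a scalar nonconvergence lemma \citep[Lemma~5.5]{Pem92};
\item[(iii)] the limit set theorem of \citet{Ben96};
\item[(iv)] almost sure convergence of the gradients \citep{LY22}.
\end{enumerate}
\citet[Theorem~2.3.1]{RT23} derive nonconvergence to unstable sets from a general nonconvergence result of their own, but still use (i). \citet{Qiu26} remove the excitation assumption by a pathwise Lyapunov--Perron construction. They require a random initial point with a density and differentiable sample maps, and they exclude convergence to a point, so their theorem does not contain the one considered here. Our proof neither uses nor reproves any of (i)--(iv).

Several of our ingredients have precedents. The change of variables that absorbs the momentum is the one used by \citet{LY22,LY23}, and Lemma~\ref{lem:mom} is a variant of their momentum estimate. \citet{Jin17,Jin21} compare two trajectories to prove finite-time escape of perturbed gradient methods; their trajectories are coupled along a direction of negative curvature, whereas ours are conditionally independent. Indefinite Lyapunov functions of two points are a classical tool of hyperbolic dynamics \citep{Lew80}. The exponential supermartingale is of a standard type \citep{Fre75}, and upgrading a uniformly positive escape probability to an almost sure statement is also the last step in \citet{Pem90}. Our contribution is the way these are combined to eliminate the invariant manifold, which we have not seen elsewhere.

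\section{Problem formulation and assumptions}

\subsection{The objective function}

We minimize a function $f:\R^d\to\R$ subject to the following two conditions. Norms are Euclidean norms and the associated operator norms.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $C^2$ and globally Lipschitz.
\end{assumption}

\begin{assumption}[Asymptotic non-flatness]\label{as:flat}
$\liminf_{\norm{x}\to\infty}\norm{\nabla f(x)}>0$.
\end{assumption}

\subsection{The stochastic gradient oracle}

The oracle is a jointly measurable map $\nabla f(x;\xi)$ of a point $x$ and a random sample $\xi$, with $\E[\nabla f(x;\xi)]=\nabla f(x)$. Write $\zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x)$ for its error.

\begin{assumption}[Local boundedness]\label{as:bound}
Every compact set $K$ admits a constant $G>0$ such that, for $x\in K$, we have $\norm{\nabla f(x;\xi)}\le G$ almost surely.
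\end{assumption}

\begin{assumption}[Uniform excitation]\label{as:excite}
There is $b>0$ such that $\E[\inner{\zeta(x;\xi),u}^+]\ge b$ for every $x$ and every unit vector $u$.
\end{assumption}

\citet{LY23} also impose the ABC condition, a global bound on $\E\norm{\nabla f(x;\xi)}^2$. We do not need it.

\subsection{Stochastic gradient methods with momentum}

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of the initial conditions (see Remark~\ref{rem:adapted} for dependent samples). Let $\cF_n$ be generated by the initial conditions and $\xi_1,\dots,\xi_{n-1}$. Put $g_n=\nabla f(x_n;\xi_n)$. Given deterministic step sizes $\alpha_n>0$ and $\beta\in[0,1)$, the methods are
\begin{align}
\text{SHB:}\quad &x_{n+1}=x_n-\alpha_ng_n+\beta(x_n-x_{n-1}),\label{eq:shb}\\
\text{SNAG:}\quad &y_{n+1}=x_n-\alpha_ng_n,\qquad x_{n+1}=y_{n+1}+\beta(y_{n+1}-y_n),\label{eq:snag}
\end{align}
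for $n\ge1$. SGD is the case $\beta=0$.\footnote{The display defining SNAG in \citet{LY23} has $x_n-x_{n-1}$ in place of $y_{n+1}-y_n$. Read literally, it is \eqref{eq:shb}, while the velocity recursion analyzed there is that of \eqref{eq:snag}. Our theorem covers both readings.}

For SHB let $v_n=x_n-x_{n-1}$, so that $v_{n+1}=\beta v_n-\alpha_ng_n$. For SNAG let $v_n=x_n-y_n$, so that $v_{n+1}=\beta(v_n-\alpha_ng_n)$. With
\[
z_n=x_n+\frac{\beta}{1-\beta}v_n,\qquad \gamma_n=\frac{\alpha_n}{1-\beta},
\]
substitution shows that both methods satisfy
\begin{equation}\label{eq:z}
z_{n+1}=z_n-\gamma_ng_n,\qquad \norm{v_{n+1}}\le\beta\norm{v_n}+(1-\beta)\gamma_n\norm{g_n}.
\end{equation}

\section{Stochastic gradient methods do not converge to strict saddle manifolds}

\subsection{Statement of the main result}

\begin{definition}[\citealp{Mer20}]\label{def:saddle}
A smooth connected component $\cS$ of $\{x:\nabla f(x)=0\}$ is a \emph{strict saddle manifold} if $\nabla^2f(x)$ has a negative eigenvalue at each $x\in\cS$, and the nonzero eigenvalues of $\nabla^2f(x)$ are bounded away from zero uniformly over $x\in\cS$.
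\end{definition}

We write $x_n\to\cS$ for $\dist(x_n,\cS)\to0$. This does not require $x_n$ to converge to a point.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:excite} hold, and let $\alpha_n=\Theta(n^{-p})$ with $0<p\le1$. For every strict saddle manifold $\cS$, the iterates of SHB and of SNAG satisfy $\Prob(x_n\to\cS)=0$.
\end{theorem}

This contains the main theorem of \citet{LY23}. There the step sizes are specified in the lemmas of the proof, as $\alpha_n=\Theta(n^{-p})$ with $\frac12<p\le1$.

\subsection{Outline of the proof}

\begin{enumerate}
\item Section~\ref{sec:prelim} fixes the constants and shows that $z_n-x_n=O(\gamma_n)$ when $x_n\to\cS$.
\item Section~\ref{sec:lyap} defines a function $V$ of two points that vanishes when they coincide. Near $\cS$, its derivative along the gradient flow exceeds a fixed positive multiple of $V$.
\item Section~\ref{sec:avoid} evaluates $V$ on two continuations of one run. The probability that both stay near $\cS$ is at most a constant less than one, and L\'evy's law finishes the proof.
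\end{enumerate}

\subsection{Preliminary facts and a bound on the momentum}\label{sec:prelim}

We use two textbook facts.
\begin{description}
\item[Differentiability of flows] \citep[Chapter~V]{Har02}. Under Assumption~\ref{as:smooth}, the time-$t$ map $\Phi_t$ of $\dot x=-\nabla f(x)$ is defined and $C^2$ on $\R^d$. If $\nabla f(x)=0$, then $\Phi_t(x)=x$ and $D\Phi_t(x)=e^{-t\nabla^2f(x)}$.
\item[L\'evy's zero--one law] \citep[Section~4.6]{Dur19}. If $E\in\sigma(\bigcup_n\cF_n)$, then $\Prob(E\mid\cF_n)\to\mathbf 1_E$ almost surely.
\end{description}

The set $\cS$ is closed, being a component of a closed set, and so it is compact by Assumption~\ref{as:flat}. Choose $\mu>0$ such that all negative Hessian eigenvalues on $\cS$ are at most $-2\mu$. Then
\begin{equation}\label{eq:gap}
\nabla^2f(x)+\mu I\ \text{ is invertible and has an eigenvalue}\le-\mu\qquad(x\in\cS).
\end{equation}
Fix $a_1,a_2>0$ with $a_1n^{-p}\le\gamma_n\le a_2n^{-p}$. Let $G$ be the constant of Assumption~\ref{as:bound} for $K=\{x:\dist(x,\cS)\le1\}$. For $x\in K$ and any $d\times d$ matrix $Q$, the error $\zeta=\zeta(x;\xi)$ satisfies
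\begin{equation}\label{eq:noise}
\norm{\zeta}\le2G\ \text{ a.s.},\qquad \E\norm{\zeta}^2\le G^2,\qquad \E\norm{Q\zeta}^2\ge b^2\norm{Q}^2.
\end{equation}
For the last bound, Assumption~\ref{as:excite} and Jensen's inequality give $\E\inner{\zeta,q}^2\ge b^2\norm{q}^2$ for every vector $q$; sum this over the rows of $Q$.

\begin{lemma}\label{lem:mom}
Let $R=5a_2G/(1-\beta)$. Almost surely on $\{x_n\to\cS\}$, we have $\norm{z_n-x_n}\le Rn^{-p}$ for all large $n$.
\end{lemma}

\begin{proof}
Eventually $x_n\in K$, so $\norm{g_n}\le G$. By \eqref{eq:z}, for large $n$ the numbers $w_n=n^p\norm{v_n}$ satisfy
\[
w_{n+1}\le(1+\tfrac1n)^p\big(\beta w_n+(1-\beta)a_2G\big)\le\tfrac{1+\beta}{2}\,w_n+2(1-\beta)a_2G.
\]
Hence $\limsup w_n\le4a_2G$. Finally, $\norm{z_n-x_n}\le\norm{v_n}/(1-\beta)$.
\end{proof}

\subsection{Lyapunov analysis for pairs of points}\label{sec:lyap}

Fix $T>0$ with $b^2e^{2\mu T}>G^2+1$, and define
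\begin{equation}\label{eq:V}
\psi=e^{-\mu T}\Phi_T,\qquad V(x,y)=\norm{\psi(x)-\psi(y)}^2-\norm{x-y}^2.
\end{equation}
To see the purpose of this choice, suppose that $f$ is quadratic. Then $V$ is a quadratic form in $x-y$, with weight $e^{-2T(\lambda+\mu)}-1$ on the Hessian eigenspace of eigenvalue $\lambda$. Unstable directions get a large positive weight, and all others get a weight in $(-1,0)$, so noise raises $V$ on average.

For a $C^2$ map $\phi:\R^d\to\R^d$, let $\dot\phi(x)=-D\phi(x)\nabla f(x)$. This $C^1$ map is the derivative of $\phi$ along the gradient flow. When both points follow the flow, the derivative of $V$ is
\[
\dot V(x,y)=2\inner{\psi(x)-\psi(y),\dot\psi(x)-\dot\psi(y)}+2\inner{x-y,\nabla f(x)-\nabla f(y)}.
\]

\begin{proposition}\label{prop:lyap}
There are an open set $\cU$ with $\cS\subset\cU\subset K$ and a constant $c>0$ such that, for all $x,y\in\cU$,
\begin{align}
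b^2\norm{D\psi(x)}^2&\ge G^2+1,\label{eq:expand}\\
\dot V(x,y)-2\mu V(x,y)&\ge c\norm{x-y}^2.\label{eq:drift}
\end{align}
\end{proposition}

\begin{proof}
For $x\in\cS$, the matrix $D\psi(x)=e^{-T(\nabla^2f(x)+\mu I)}$ has norm at least $e^{\mu T}$ by \eqref{eq:gap}. By continuity, \eqref{eq:expand} holds near $\cS$.

Suppose that no $\cU$ and $c$ satisfy \eqref{eq:drift}. Both sides of \eqref{eq:drift} vanish when $x=y$, so there are points $x^k\ne y^k$, both approaching $\cS$, with
\begin{equation}\label{eq:contra}
r_k^{-2}\,(\dot V-2\mu V)(x^k,y^k)<1/k,\qquad r_k=\norm{x^k-y^k}.
\end{equation}
Along a subsequence, $x^k\to x\in\cS$, $y^k\to y\in\cS$, and $(x^k-y^k)/r_k$ tends to a unit vector $u$. Put
\[
H=\begin{cases}\nabla^2f(x)&\text{if }x=y,\\0&\text{if }x\ne y,\end{cases}\qquad J=H+\mu I.
\]
In both cases $J$ is symmetric and invertible. Also in both cases, the quotients $(F(x^k)-F(y^k))/r_k$ for the three maps $F=\nabla f,\ \psi,\ \dot\psi$ tend respectively to
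\[
Hu,\qquad e^{-TJ}u,\qquad -e^{-TJ}Hu.
\]
Indeed, if $x=y$, the limit is $DF(x)u$ because $F$ is $C^1$, and $D\dot\psi(x)=-D\psi(x)H$ because $\nabla f(x)=0$. If $x\ne y$, the limit is $(F(x)-F(y))/\norm{x-y}$, and on $\cS$ we have $\nabla f=\dot\psi=0$ and $\psi=e^{-\mu T}\id$.

The left side of \eqref{eq:contra} therefore tends to
\[
2\inner{(I-e^{-2TJ})u,Hu}+2\mu\inner{(I-e^{-2TJ})u,u}=2\inner{(I-e^{-2TJ})u,Ju}.
\]
This is positive, since $\lambda(1-e^{-2T\lambda})>0$ for every real $\lambda\ne0$. That contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Almost sure avoidance by comparing two runs}\label{sec:avoid}

Call a run \emph{trapped at time $n$} if
\[
x_n,z_n\in\cU\qquad\text{and}\qquad\norm{z_n-x_n}\le Rn^{-p}.
\]
Let $E_N$ be the event that it is trapped at all times $n\ge N$. These events increase with $N$. By Lemma~\ref{lem:mom}, their union contains $\{x_n\to\cS\}$ up to a null set. It therefore suffices to show that each of them is null.

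Fix $N$, and let $\{\xi_n'\}$ be a copy of the sample sequence, independent of everything else. Run the method a second time from the same initial conditions, with the samples
\[
\xi_1,\dots,\xi_{N-1},\ \xi'_N,\xi'_{N+1},\dots.
\]
Primes refer to this second run. We have $z_N'=z_N$, and given $\cF_N$ the two runs are independent and have the same law. In particular,
\begin{equation}\label{eq:square}
\Prob(E_N\cap E_N'\mid\cF_N)=\Prob(E_N\mid\cF_N)^2.
\end{equation}
For $n\ge N$, let $\E_n$ denote expectation given $\cG_n=\sigma(\cF_n,\xi_N',\dots,\xi_{n-1}')$, and note that $\cG_N=\cF_N$. Set
\[
V_n=V(z_n,z_n'),\qquad Y_n=V_{n+1}-(1+2\mu\gamma_n)V_n.
\]

\begin{lemma}\label{lem:step}
There are constants $\kappa>0$ and $N_0$ such that, whenever $n\ge N\ge N_0$ and $0\le\theta\le\kappa n^p$,
\[
\E_n\,e^{-\theta Y_n}\le e^{-\theta\gamma_n^2}
\]
almost surely on the event that both runs are trapped at time $n$.
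\end{lemma}

\begin{proof}
Work on this event, which belongs to $\cG_n$. Write $\gamma=\gamma_n$, $r=\norm{z_n-z_n'}$, and $\zeta=g_n-\nabla f(x_n)$, and define $\zeta'$ likewise. All implied constants below are deterministic and independent of $n$ and $N$. The points $z_n,z_n',z_{n+1},z_{n+1}'$ lie in a fixed ball, and $r,\gamma=O(1)$.

Let $\phi$ be either $\psi$ or $\id$. Since $\nabla f$ is Lipschitz and the run is trapped, $g_n=\nabla f(z_n)+\zeta+O(\gamma)$. Taylor's formula and \eqref{eq:z} give
\[
\phi(z_{n+1})=\phi(z_n)+\gamma\dot\phi(z_n)-\gamma D\phi(z_n)\zeta+O(\gamma^2).
\]
Subtract the same identity for the second run, and put
\[
\Delta=\phi(z_n)-\phi(z_n'),\qquad\dot\Delta=\dot\phi(z_n)-\dot\phi(z_n'),\qquad\eta=D\phi(z_n)\zeta-D\phi(z_n')\zeta'.
\]
As $\Delta,\dot\Delta=O(r)$ and $\eta=O(1)$, squaring yields
\begin{equation}\label{eq:taylor}
\norm{\phi(z_{n+1})-\phi(z_{n+1}')}^2=\norm{\Delta}^2+2\gamma\inner{\Delta,\dot\Delta-\eta}+\gamma^2\norm{\eta}^2+O(\gamma^2r+\gamma^3).
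\end{equation}
Given $\cG_n$, the errors $\zeta$ and $\zeta'$ are independent and centered. Hence $\E_n\eta=0$ and
\[
\E_n\norm{\eta}^2=\E_n\norm{D\phi(z_n)\zeta}^2+\E_n\norm{D\phi(z_n')\zeta'}^2.
\]
By \eqref{eq:noise} and \eqref{eq:expand}, this is at least $2G^2+2$ for $\phi=\psi$ and at most $2G^2$ for $\phi=\id$. Subtracting \eqref{eq:taylor} for $\id$ from \eqref{eq:taylor} for $\psi$, and using $V_n=O(r^2)$ and \eqref{eq:drift}, we obtain
\[
Y_n=O(\gamma r+\gamma^2),\qquad \E_nY_n\ge c\gamma r^2+2\gamma^2-O(\gamma^2r+\gamma^3).
\]

Let $s=c\gamma r^2+\gamma^2$. Then $\gamma r+\gamma^2=O(\sqrt{\gamma s})$ and $\gamma\le\sqrt s$, so $\gamma^2r+\gamma^3=O(s\sqrt\gamma)$. Since $\gamma_n\to0$, there are constants $C>0$ and $N_0$ such that, for $n\ge N_0$,
\[
|Y_n|\le C\gamma,\qquad Y_n^2\le C\gamma s,\qquad\E_nY_n\ge\gamma^2+s/2.
\]
Take $\kappa=1/(2Ca_2)$, so that $C\theta\gamma\le\frac12$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ now gives
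\[
\E_n\,e^{-\theta Y_n}\le1-\theta\gamma^2-\theta s/2+C\theta^2\gamma s\le1-\theta\gamma^2\le e^{-\theta\gamma^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $N\ge N_0$ and define deterministic weights by
\[
\theta_N=\kappa N^p,\qquad\theta_{n+1}=\frac{\theta_n}{1+2\mu\gamma_n}.
\]
They decrease to zero because $\sum\gamma_n=\infty$. The first $\lceil N^p\rceil$ indices $k\ge N$ are less than $2N$, and there are at most $2N^p$ of them. For these indices we have $\frac12a_1N^{-p}\le\gamma_k\le a_2N^{-p}$, and hence $\theta_{k+1}\ge\kappa N^pe^{-4\mu a_2}$. It follows that
\begin{equation}\label{eq:delta}
\sum_{k\ge N}\theta_{k+1}\gamma_k^2\ge\delta:=\tfrac14\kappa a_1^2e^{-4\mu a_2}>0,
\end{equation}
where $\delta$ does not depend on $N$.

For $n\ge N$, let $B_n$ be the event that both runs are trapped at times $N,\dots,n$, and set
\[
M_n=\mathbf 1_{B_n}\exp\Big(-\theta_nV_n+\sum_{k=N}^{n-1}\theta_{k+1}\gamma_k^2\Big).
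\]
Since $B_{n+1}\subset B_n$ and $\theta_{n+1}V_{n+1}-\theta_nV_n=\theta_{n+1}Y_n$, we have
\[
M_{n+1}\le M_n\exp\big(-\theta_{n+1}Y_n+\theta_{n+1}\gamma_n^2\big).
\]
As $\theta_{n+1}\le\kappa n^p$, Lemma~\ref{lem:step} gives $\E_nM_{n+1}\le M_n$. Moreover $M_N\le1$, because $V_N=0$. Thus $\E[M_n\mid\cF_N]\le1$ for all $n\ge N$.

On $E_N\cap E_N'$ the sequence $V_n$ is bounded, so $\theta_nV_n\to0$, and $\liminf M_n\ge e^\delta$ by \eqref{eq:delta}. By \eqref{eq:square} and Fatou's lemma,
\[
e^\delta\,\Prob(E_N\mid\cF_N)^2\le\E\big[\liminf_nM_n\mid\cF_N\big]\le1.
\]
Now fix $m$. For every $N\ge\max(m,N_0)$ we have $E_m\subset E_N$, so $\Prob(E_m\mid\cF_N)\le e^{-\delta/2}$ almost surely. Letting $N\to\infty$, L\'evy's law gives $\mathbf 1_{E_m}\le e^{-\delta/2}<1$ almost surely. Hence $\Prob(E_m)=0$ for every $m$, and $\Prob(x_n\to\cS)=0$.
\end{proof}

\begin{remark}[The set $\cS$]
The proof applies to any compact set of critical points satisfying \eqref{eq:gap} for some $\mu>0$. Smoothness and connectedness of $\cS$ play no role, and Assumption~\ref{as:flat} serves only to make $\cS$ compact.
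\end{remark}

\begin{remark}[Dependent samples]\label{rem:adapted}
Suppose that unbiasedness and Assumptions \ref{as:bound} and \ref{as:excite} hold for the conditional law of $g_n$ given the past, with the same constants for all $n$. Let $\cF_n$ be generated by the initial conditions and $g_1,\dots,g_{n-1}$. For $n\ge N$, draw $g_n$ and $g_n'$ independently, each from this conditional law evaluated at the history of its own run. Then \eqref{eq:square} holds and the two errors are conditionally independent and centered, so the proof is unchanged.
\end{remark}

\section{Conclusions}

Almost sure avoidance of strict saddle manifolds by SGD, SHB, and SNAG follows from comparing a run with an independent continuation of itself. The second run takes the place of the center-stable manifold, and the explicit $C^2$ function \eqref{eq:V} takes the place of the distance to it. Momentum enters only as a second-order error in Taylor's formula. Because the argument never leaves a neighborhood of the saddles, it needs neither a global moment condition on the oracle nor square-summable step sizes.

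\end{document}
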